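# Deciding the Existence of Temporal Annotations under Nested Scopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auto-active verifiers check annotations that the user supplies. When specifications are temporal, a failed proof raises the question of whether suitable annotations can be written in temporal logic at all. Nested loops make this question hard, because annotations alternate with fresh placeholders, and each annotation may mention only the placeholders introduced before it. We show that, for propositional LTL with past operators, the question is decidable for arbitrary verification conditions and arbitrarily many alternations, and that it is Tower-complete. In other words, one can decide whether a prenex sentence of quantified LTL has Skolem functions definable in LTL with past. For conditions in Horn form, the procedure also covers LTL without past. As soon as two scopes are incomparable, the problem is undecidable. This answers the first question of Baader and Schulz on constant restrictions in unification (RTA open problem 67). A separate short argument answers their second question.

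## 1 Introduction

A verification condition generator divides the work of a proof: the user provides annotations, and the tool checks the resulting formulas. Ernst [Ern26] extends this division to linear temporal specifications. His loop rule asks for a temporal formula that generalizes the current contract. It then introduces a fresh placeholder for the remaining iterations and descends into the loop body. An inner annotation may refer to this placeholder, whereas the outer one may not.

The completeness argument for that calculus uses an encoding of the loop itself as the annotation, which in general leaves plain LTL. A user who stays within LTL therefore faces a basic question. Has the right annotation not been found yet, or does it not exist in the language?

Classical automata theory does not answer this, even for Boolean programs. Büchi's theorem [Büc62] decides whether suitable *sets of time points* exist, but not whether *formulas* define them. Decidability of first-order separation [Hen88, PZ16] handles one unknown formula between a given lower and upper bound. In verification conditions, however, unknowns occur under temporal operators, constrain one another, and alternate with universally quantified placeholders.

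The **contribution** of this paper is a solution of the general problem for propositional LTL with past.

1. If the scopes of the unknowns are nested, then existence of annotations is decidable and Tower-complete (Theorem 1, Corollary 1). There is no restriction on the verification condition or on the number of alternations.
2. For Horn conditions, past operators can be eliminated from solutions. The same procedure then decides existence of annotations in future-only LTL (Theorem 2).
3. Every fixed choice of scopes that is not nested makes the problem undecidable (Theorem 3).
4. Unification with linear constant restrictions can thus be decidable in a theory where unification with arbitrary constant restrictions is undecidable. This answers a question from 1993 [BS93] (Corollary 2). We also answer its companion question on finite complete sets of unifiers, using a different theory (Proposition 1).

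The **scope** of this paper is Boolean state, with induction principles given as fixed formula templates. For future-only annotations and conditions that are not Horn, we leave decidability under nested scopes open. The proofs have not been mechanized.

## 2 Preliminaries and Motivation

*Formulas* are built from propositional variables, Boolean connectives, the future operators $\circ$ and $\mathcal U$, and the past operators "previous" and "since". The operators $\lozenge$ and $\Box$ are derived as usual. A *future formula* has no past operators. A formula is *valid* if it holds at every position of every infinite trace.

**Definition 1 (Annotation Problem).** An annotation problem consists of a finite set $X$ of *parameters*, *unknowns* $\iota_1,\dots,\iota_m$ with *scopes* $X_1,\dots,X_m\subseteq X$, and a formula $\Phi$ over parameters and unknowns. A *solution* is a substitution $\sigma$ of formulas for the unknowns such that $\sigma(\iota_i)$ mentions only parameters from $X_i$ and $\sigma(\Phi)$ is valid. The problem is *nested* if its scopes are linearly ordered by inclusion.

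We write nested problems with a quantifier prefix. Parameters are universal, unknowns are existential, and the scope of an unknown consists of the parameters to its left.

*Example 1 (Nested Loops).* Read with validities as premises, the rule of [Ern26] proves that $\mathtt{iter}(c);\kappa$ satisfies $\psi$ as follows. Choose an annotation $\iota$, an induction principle $H$, and a fresh placeholder $p$. Show $\iota\Rightarrow\psi$ and $\kappa\Rightarrow\iota$, and show that $c;p$ satisfies $H(\iota,p)\Rightarrow\iota$.

Let $c_1,c_2$ be loop-free commands over Boolean variables $\bar x$, so that $c_i;p$ can be written as a future formula. Let $\kappa$ be a formula. For $\mathtt{iter}(\mathtt{iter}(c_2);c_1);\kappa$ and templates $H_1,H_2$, two applications of the rule give

$$
\begin{aligned}
\forall\bar x\,\exists\iota_1\,\forall p_1\,\exists\iota_2\,\forall p_2.\quad
&(\iota_1\Rightarrow\psi)\land(\kappa\Rightarrow\iota_1)\land\big(\iota_2\land H_1(\iota_1,p_1)\Rightarrow\iota_1\big)\\
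&\land\big((c_1;p_1)\Rightarrow\iota_2\big)\land\big((c_2;p_2)\land H_2(\iota_2,p_2)\Rightarrow\iota_2\big).
\end{aligned}
$$

Each further level of loops adds two quantifiers. ∎

*Example 2 (Truth and Solvability).* Let $\mathit{alt}(p)=\Box(p\Leftrightarrow\lnot{\circ}p)$. The problem $\forall p\,\exists\iota.\ \mathit{alt}(p)\Rightarrow\mathit{alt}(\iota)$ is solved by $\iota:=p$. With the prefix $\exists\iota\,\forall p$, the sentence is still true when quantifiers range over sets of time points. It has no solution, however, because a formula without variables is eventually constant. ∎

A *word* is nonempty and has one of two *sorts*, finite or infinite. A set of words of one sort is *definable* if a first-order sentence over $<$ and the letter predicates defines it. A *labeling* assigns a label from a finite set to each position of a word. It is definable if each label is described by a first-order formula with one free variable.

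We freely relativize formulas to definable intervals. In particular, concatenations of definable sets are definable. We write $u\equiv_k v$ if $u$ and $v$ satisfy the same sentences of quantifier rank at most $k$. We use three standard facts.

**(F1)** On infinite words, formulas and first-order formulas with one free variable are effectively equivalent [Kam68]. So are first-order sentences and future formulas evaluated at position 0 [GPSS80].

**(F2)** The relation $\equiv_k$ has finitely many classes, all definable, and is compatible with finite and infinite concatenation. For finite $u$ and $m\ge2^k$ we have $u^m\equiv_k u^{m+1}$. The truth of a rank-$k$ formula at a position depends only on the letter there and on the $\equiv_k$-classes of the possibly empty parts before and after it. See, e.g., [PP04, CGM22].

**(F3)** For the set $L\subseteq\Sigma^\omega$ of traces on which a given formula always holds, one can compute in elementary time a finite aperiodic $\omega$-semigroup $(S^+,S^\omega)$ and a morphism $\eta$ recognizing $L$ [PP04]. Concretely:

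- $\eta$ maps finite words to $S^+$ and infinite words to $S^\omega$, and $L=\eta^{-1}(\eta(L))$.
- There are associative products $S^+\times S^+\to S^+$ and $S^+\times S^\omega\to S^\omega$ with $\eta(uv)=\eta(u)\eta(v)$.
- There is a map $s\mapsto s^\omega$ such that $\eta(u_1u_2\cdots)=s^\omega$ whenever all $\eta(u_i)=s$.
- Every $s\in S^+$ satisfies $s^m=s^{m+1}$ for large $m$.

## 3 Decision Procedure

Fix a nested problem. Number its quantifier blocks from the inside as *levels* $1,\dots,n$, each existential or universal. Let $B_j$ be the set of valuations of block $j$, and put

$$\Sigma_n=\{\bullet\},\qquad \Sigma_{j-1}=\Sigma_j\times B_j .$$

A word over $\Sigma_j$ records the variables quantified to the left of block $j$. Let $L\subseteq\Sigma_0^\omega$ consist of the traces on which $\Phi$ always holds.

For a set $K$ of words over $\Sigma_j$, let $K\otimes B_j$ be the set of all words over $\Sigma_{j-1}$ that project into $K$. For a $B_j$-valued labeling $f$, let $K\otimes f=\{(w,f(w)):w\in K\}$. Both sets are definable if $K$ and $f$ are.

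**Definition 2 (Strategy).** A *strategy* consists of a definable $B_j$-valued labeling $f_j$ of $\Sigma_j^\omega$ for each existential level $j$. Its *plays* are given by $G_n=\{\bullet^\omega\}$ and

$$G_{j-1}=G_j\otimes B_j\ \ (j\text{ universal}),\qquad G_{j-1}=G_j\otimes f_j\ \ (j\text{ existential}).$$

The strategy *wins* if $G_0\subseteq L$.

By (F1), the problem has a solution iff some strategy wins. A labeling may read outer unknowns, but these can be replaced by their own definitions.

We describe what can be achieved on a word by a finite game tree, represented as nested sets.

**Definition 3 (Summaries).** Let $(S_0^+,S_0^\omega)$ and $\eta$ be given by (F3). For $j\ge1$, let $S_j^+$ and $S_j^\omega$ consist of the nonempty subsets of $S_{j-1}^+$ and $S_{j-1}^\omega$, respectively, multiplied elementwise. Their elements are the *summaries* of level $j$.

We define $t^\sharp\in S_j^+$ and $t^\omega\in S_j^\omega$ for $t\in S_j^+$ by recursion on $j$. Once these are defined at a level, we use two closures of a set $Y\subseteq S_j^+$. The set $\langle Y\rangle$ is the closure of $Y$ under product and $\sharp$, and

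$$\langle Y\rangle_\omega=\{s^\omega,\ r\,s^\omega : r,s\in\langle Y\rangle\}.$$

Let $N\ge1$ be least such that $t^N$ is idempotent. Factors $t^0$ are omitted in the following table.

| level | $t^\sharp$ | $t^\omega$ |
|---|---|---|
| $0$ | $t^N$ | as in (F3) |
| universal | $t^N\,\langle t\rangle\,t^N$ | $\langle t\rangle_\omega$ |
| existential | $\bigcup_{a,b\ge0}t^a\,\{s^\sharp:s\in t\}\,t^b$ | $\bigcup_{a\ge0}t^a\,\{s^\omega:s\in t\}$ |

In the universal row, $t$ is a set of summaries of level $j-1$, and the closures are taken at that level.

The summary $t^\sharp$ describes a long repetition of one word. A parameter can vary freely along such a repetition. An annotation must treat all copies alike, except for boundedly many at either end. The last two rows express this difference.

**Algorithm 1 (Existence of Annotations).** Compute the summaries of letters,

$$\theta_0(a)=\eta(a),\qquad \theta_j(a)=\{\theta_{j-1}(a,b):b\in B_j\}\quad\text{for }a\in\Sigma_j .$$

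Call $t\in S_0^\omega$ *winning* if $t\in\eta(L)$. Call $t\in S_j^\omega$ winning if all its elements are winning, for $j$ universal, or if some element is winning, for $j$ existential. Accept iff $\theta_n(\bullet)^\omega$ is winning.

*Example 3 (Alternation).* For $\exists\iota.\ \mathit{alt}(\iota)$, the summary $\theta_1(\bullet)^\omega$ consists of the $\eta$-values of the eventually constant traces. None of these is winning, so the algorithm rejects. ∎

For the proof we order summaries, with larger ones being better for the annotations. At level 0, the preorder $\le$ is equality. At higher levels, $t\le t'$ means:

- for $j$ universal, every $s'\in t'$ has some $s\in t$ with $s\le s'$;
- for $j$ existential, every $s\in t$ has some $s'\in t'$ with $s\le s'$.

Products are associative and monotone, by induction on the level.

**Lemma 1 (Laws of Repetition).** Every $t\in S_j^+$ satisfies (a) $t\,t^\sharp=t^\sharp=t^\sharp t$, and (b) $t^\sharp\le t^m$ for all sufficiently large $m$.

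*Proof.* We use induction on $j$. The two equations in (a) are symmetric. At level 0, both claims follow from aperiodicity.

Let $j$ be universal. From $t\langle t\rangle\subseteq\langle t\rangle$ we get $t\,t^\sharp\subseteq t^\sharp$. Iterating gives $t^\sharp=t^Nt^\sharp\subseteq t\,t^\sharp$, which proves (a). For $m>2N$ we have $t^m\subseteq t^\sharp$, which proves (b).

Let $j$ be existential. Clearly $t\,t^\sharp\subseteq t^\sharp$, and the converse follows from $s^\sharp=s\,s^\sharp$. An element $p\,s^\sharp q$ with $p\in t^a$ and $q\in t^b$ lies below $p\,s^{m-a-b}q\in t^m$ for all large $m$. Since $t^\sharp$ is finite, (b) follows. □

## 4 Soundness and Completeness

We first show that annotations exist when the algorithm accepts. To this end, we interpret a summary as a promise that can be kept uniformly on a set of words.

**Definition 4 (Guarantee).** Let $K$ be a definable set of words over $\Sigma_j$, and let $t$ be a summary of level $j$ and of the same sort. We define $K\Vdash t$, read "$K$ *guarantees* $t$", by recursion on $j$. A set is *covered by* a set $Y$ of summaries if it is a finite union of definable sets, each of which guarantees some element of $Y$.

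- At level 0, $K\Vdash t$ iff $\eta(w)=t$ for all $w\in K$.
- At a universal level, $K\Vdash t$ iff $K\otimes B_j$ is covered by $t$.
- At an existential level, $K\Vdash t$ iff for every $s\in t$ there is a definable labeling $f$ with $K\otimes f\Vdash s$.

An immediate induction gives $\{a\}\Vdash\theta_j(a)$ for every letter $a$, and $\emptyset\Vdash t$ for every $t$.

**Lemma 2 (Closure Properties).** Suppose $K\Vdash t$.

1. Every definable subset of $K$ guarantees $t$.
2. If $K'\Vdash t$, then $K\cup K'\Vdash t$.
3. If $t'\le t$, then $K\Vdash t'$.
4. If $K$ consists of finite words and $K'\Vdash t'$, then $KK'\Vdash tt'$.

*Proof.* We use simultaneous induction on the level. Level 0 is immediate.

At a universal level, for (1) intersect each piece of the cover with the smaller set, and for (2) join the two covers. For (3), a piece that guarantees $s\in t$ also guarantees some $s'\le s$ in $t'$. For (4), use $(KK')\otimes B_j=(K\otimes B_j)(K'\otimes B_j)$ and multiply the pieces.

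At an existential level, (1) and (3) reuse the given labelings. For (2), use the labeling for $K$ on words of $K$, and the labeling for $K'$ otherwise. Then apply (1) and (2) at the lower level.

For (4), let $K\otimes f\Vdash s$ and $K'\otimes f'\Vdash s'$. Cut each word of $KK'$ at the leftmost position that gives a prefix in $K$ and a suffix in $K'$. Label the two parts by $f$ and $f'$. This labeling is definable, and it produces a subset of $(K\otimes f)(K'\otimes f')$, which guarantees $ss'$. □

For iteration we need definable factorizations. A *code* is a definable set $K$ of finite words with two properties. Every word of $K^+\cup K^\omega$ factors uniquely into words of $K$, and a single first-order formula defines the first positions of the factors in all these words.

For a code $K$, the sets $K^+$, $K^\omega$ and $K^{\ge m}=\bigcup_{l\ge m}K^l$ are definable. Definable subsets of $K$ are codes, and so are $K\otimes B_j$ and $K\otimes f$. If $K$ is the disjoint union of definable sets $P$ and $R$, then $P^+R^+$ is a code. Its factors start at the first position and wherever a $P$-factor follows an $R$-factor.

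The next lemma is the core of the soundness proof. The case distinction in part (b) follows [Wil99, vGS19, CGM22]. Here it is run at every level, and it needs only the laws of Lemma 1.

**Lemma 3 (Iteration).** Let $K$ be a code over $\Sigma_j$.

- (a) If $K\Vdash t$, then $K^\omega\Vdash t^\omega$, and $K^{\ge m}\Vdash t^\sharp$ for some $m\ge1$.
- (b) If $K$ is covered by a nonempty $Y\subseteq S_j^+$, then $K^+$ is covered by $\langle Y\rangle$ and $K^\omega$ is covered by $\langle Y\rangle_\omega$.

*Proof.* We use induction on $j$, proving (a) before (b) at each level.

**Part (a).** At level 0, this follows from (F3).

Let $j$ be universal. The code $C=K\otimes B_j$ is covered by $t$. By (b) at level $j-1$, the set $K^\omega\otimes B_j=C^\omega$ is covered by $\langle t\rangle_\omega=t^\omega$. Using Lemma 2(4) as well,

$$K^{\ge2N+1}\otimes B_j=C^N\,C^+\,C^N$$

is covered by $t^N\langle t\rangle t^N=t^\sharp$.

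Let $j$ be existential and let $s\in t$. Choose $f$ such that the code $C=K\otimes f$ guarantees $s$. By (a) at level $j-1$, we have $C^\omega\Vdash s^\omega$ and $C^{\ge m}\Vdash s^\sharp$ for some $m$. Applying $f$ to each $K$-factor is a definable labeling. Hence $K^\omega\Vdash\{s^\omega\}$ and $K^{\ge m}\Vdash\{s^\sharp\}$. Lemma 2(4) now gives, for all $a,b\ge0$,

$$K^\omega\Vdash t^a\{s^\omega\},\qquad K^{\ge a+m+b}\Vdash t^a\{s^\sharp\}t^b .$$

Every element of $t^\omega$ or $t^\sharp$ lies in one of these summaries, for suitable $s,a,b$. Taking the largest of the finitely many thresholds needed for $t^\sharp$ proves (a).

**Part (b).** Put $S=\langle Y\rangle$. We use an inner induction on $(|S|,|Y|)$, ordered lexicographically, for all codes at once.

*Case 1: $Y=\{t\}$.* Part (a) handles $K^\omega$ and some $K^{\ge m}$. Each of the remaining sets $K^l$ with $1\le l<m$ guarantees $t^l$.

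*Case 2: $tS=S=St$ for every $t\in Y$.* Multiplication by $t$ on either side permutes $S$. An idempotent permutation is the identity, so the idempotent power of $t$ is an identity element $1$ of $S$. Both $1$ and $t$ occur as arbitrarily high powers of $t$. Lemma 1(b) therefore gives $t^\sharp\le1$ and $t^\sharp\le t$.

Let $z\in S$ be the product of all $t^\sharp$ with $t\in Y$, in any order. By monotonicity, $z\le t$ for every $t\in Y$. Thus $K\Vdash z$ by Lemma 2(2,3). Now apply Case 1 to $\{z\}$, noting that $\langle\{z\}\rangle\subseteq S$.

*Case 3: $|Y|\ge2$, and $tS\ne S$ or $St\ne S$ for some $t\in Y$.* Let $P$ be the union of those pieces of the cover that guarantee $t$, and let $R=K\setminus P$. Then $P\Vdash t$, and $R$ is covered by $Y\setminus\{t\}$. Case 1 applies to $P$, and the inner induction hypothesis applies to $R$.

Suppose $Z=tS\neq S$. The set $Z$ is closed under product. It is also closed under $\sharp$, because $z^\sharp=z\,z^\sharp$ by Lemma 1(a). Hence $\langle Z\rangle=Z$ is smaller than $S$. The same law gives $\langle\{t\}\rangle\subseteq\{t\}\cup Z$. So the code $P^+R^+$ is covered by $\langle\{t\}\rangle S\subseteq Z$, and the inner induction hypothesis applies to it as well.

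The words of $K^+\cup K^\omega$ are exactly the nonempty words in

$$R^*(P^+R^+)^\omega\ \cup\ R^*(P^+R^+)^*\big(P^*\cup P^\omega\cup P^*R^\omega\big).$$

Expand each star into the empty word and a plus. This gives a finite union of products of sets that are already covered by $S$ or by $\langle Y\rangle_\omega$. Since $SS\subseteq S$ and $S\langle Y\rangle_\omega\subseteq\langle Y\rangle_\omega$, Lemma 2(4) proves the claim.

If instead $St\ne S$, use $Z=St$ and the code $R^+P^+$, and exchange $P$ and $R$ in the last display. □

**Lemma 4 (Soundness).** If Algorithm 1 accepts, then some strategy wins.

*Proof.* We show the following by induction on $j$. If $K\subseteq\Sigma_j^\omega$ guarantees a winning summary $t$, then there are definable labelings for the existential levels up to $j$ such that all plays starting from $K$ end in $L$.

At level 0, we have $K\subseteq L$. At an existential level, choose a winning $s\in t$ and a labeling $f_j$ with $K\otimes f_j\Vdash s$, and apply the induction hypothesis.

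At a universal level, $K\otimes B_j$ is a finite union of definable pieces that guarantee winning summaries. Each piece has suitable labelings. All lower levels can read the $\Sigma_{j-1}$-word, so they can use the labelings of the first piece that contains it.

Finally, $\{\bullet\}$ is a code that guarantees $\theta_n(\bullet)$. Lemma 3(a) gives $\{\bullet^\omega\}\Vdash\theta_n(\bullet)^\omega$, and the claim for $j=n$ finishes the proof. □

For completeness, fix a winning strategy. Let $k$ bound the quantifier ranks of formulas defining all its labelings $f_j$ and all its sets of plays $G_j$. Put $c=2^k$. We show that this strategy achieves no more than the summaries predict.

Let $j$ be existential and let $u$ be a word over $\Sigma_j$. An *expansion* of $u$ is obtained by placing $u$ in an infinite word $w=xuy$ and restricting $(w,f_j(w))$ to the positions of $u$. Here $x$ may be empty, and $y$ is absent if $u$ is infinite.

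**Definition 5 (Bound).** For a word $u$ over $\Sigma_j$ and a summary $t$ of level $j$ and of the same sort, define $u\lhd t$ as follows.

- At level 0, $u\lhd t$ iff $\eta(u)=t$.
- At a universal level, $u\lhd t$ iff for every $s\in t$ there is a word $v\lhd s$ whose projection to $\Sigma_j$ is $\equiv_k$-equivalent to $u$.
- At an existential level, $u\lhd t$ iff every expansion $v$ of $u$ satisfies $v\lhd s$ for some $s\in t$.

An immediate induction gives $a\lhd\theta_j(a)$ for every letter $a$.

**Lemma 5 (Bounds under Repetition).** Let $u$ be finite and $u\lhd t$.

- (a) If $u'\lhd t'$, then $uu'\lhd tt'$.
- (b) We have $u^\omega\lhd t^\omega$, and $u^m\lhd t^\sharp$ for all sufficiently large $m$.

*Proof.* We use induction on the level. Level 0 is (F3). At a universal level, (a) holds because $\equiv_k$ is compatible with concatenation. At an existential level, it holds because an expansion of $uu'$ is an expansion of $u$ followed by one of $u'$.

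For (b), first let $j$ be universal. Let $T$ be the set of those $s\in S_{j-1}^+$ for which some word $v\lhd s$ has a projection $\equiv_k$-equivalent to a positive power of $u$. Then $t\subseteq T$. By the induction hypothesis, $T$ is closed under product and $\sharp$. So $\langle t\rangle\subseteq T$.

It follows that each element of $\langle t\rangle_\omega$ bounds a word whose projection is equivalent to $u^\omega$. Hence $u^\omega\lhd t^\omega$. Moreover, $t^N=t^{Nc}$, so each element of $t^N\langle t\rangle t^N$ bounds a word whose projection is equivalent to $u^l$ for some $l\ge c$. Since $u^l\equiv_k u^m$ for all $m\ge c$, we get $u^m\lhd t^\sharp$.

Now let $j$ be existential, and consider an expansion of $u^m$ with $m>2c$. By (F2), the labeling $f_j$ treats all copies of $u$ alike, except possibly the first $c$ and the last $c$. So the expansion has the form

$$v_1\cdots v_c\ v^{\,m-2c}\ v'_1\cdots v'_c ,$$

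where $v$ and all $v_i,v'_i$ are expansions of $u$. Each of these is bounded by an element of $t$, say $v\lhd s$. By the induction hypothesis, $v^{m-2c}\lhd s^\sharp$ for large $m$. One threshold for $m$ suffices, because $u$ has finitely many expansions. The whole word is then bounded by an element of $t^c\{s^\sharp\}t^c\subseteq t^\sharp$.

Likewise, an expansion of $u^\omega$ has the form $v_1\cdots v_c\,v^\omega$. It is bounded by an element of $t^c\{s^\omega\}\subseteq t^\omega$. □

**Lemma 6 (Completeness).** If some strategy wins, then Algorithm 1 accepts.

*Proof.* We show by induction on $j$ that $w\in G_j$ and $w\lhd t$ imply that $t$ is winning. At level 0, this follows from $G_0\subseteq L$.

At an existential level, $(w,f_j(w))$ lies in $G_{j-1}$ and is bounded by some $s\in t$. This $s$ is winning.

At a universal level, each $s\in t$ bounds a word $v$ whose projection is $\equiv_k$-equivalent to $w$. By the choice of $k$, that projection lies in $G_j$. Thus $v\in G_{j-1}$, and $s$ is winning.

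Finally, $\bullet^\omega\in G_n$, and $\bullet^\omega\lhd\theta_n(\bullet)^\omega$ by Lemma 5. □

**Theorem 1 (Correctness of Algorithm 1).** A nested annotation problem has a solution iff Algorithm 1 accepts. In particular, solvability is decidable, and a solution can be computed whenever one exists.

*Proof.* The equivalence is Lemmas 4 and 6. All summaries and their operations are finite and computable. Since validity is decidable, a solution can be found by enumeration. □

**Corollary 1 (Complexity).** Solvability of nested annotation problems is Tower-complete under elementary reductions. For a fixed number of quantifier blocks, it is decidable in elementary time.

*Proof.* Level 0 is computable in elementary time, and each further level costs one exponential. This gives a tower of height $n+O(1)$.

For hardness, we reduce from validity of prenex first-order sentences over infinite words, which is Tower-hard [Sto74, Sch16]. (The finite-word version reduces to it by relativization.) Let $Q_1z_1\cdots Q_rz_r.\,\chi$ be such a sentence, with unary predicates $\bar x$.

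Introduce a propositional variable $p_i$ for each $z_i$, and let $\mathit{one}(p_i)$ say that $p_i$ holds exactly once. Obtain $\Phi_{r+1}$ from $\chi$ by replacing

- $x(z_i)$ with $\lozenge(p_i\land x)$,
- $z_i=z_l$ with $\lozenge(p_i\land p_l)$, and
- $z_i<z_l$ with $\lozenge(p_i\land{\circ}\lozenge p_l)$.

Let $\Phi_i$ be $\mathit{one}(p_i)\land\Phi_{i+1}$ if $Q_i=\exists$, and $\mathit{one}(p_i)\Rightarrow\Phi_{i+1}$ otherwise. With $\mathit{first}$ true only at position 0, consider

$$\forall\bar x\ Q_1p_1\cdots Q_rp_r.\ \ \mathit{first}\Rightarrow\Phi_1 .$$

A solution supplies witnesses for the sentence on every word. Conversely, if the sentence is valid, then the least witness for each existential quantifier is definable from the variables to its left. This gives a solution by (F1). □

## 5 Consequences and Limits

Past operators can be necessary. For example, $\forall x\,\exists\iota.\ {\circ}\iota\Leftrightarrow x$ has no solution by a future formula. For the usual shape of verification conditions, however, they are not needed.

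**Definition 6 (Horn Condition).** A *body* is built from unknowns and from future formulas without unknowns, using $\land,\lor,\circ,\mathcal U,\Box$. A *Horn condition* is a conjunction of clauses $\beta\Rightarrow\iota$ and $\beta\Rightarrow\mathit{false}$, where $\beta$ is a body and $\iota$ is an unknown.

The condition in Example 1 can be written in this form whenever $\psi$, $\kappa$ and the templates are future formulas and the templates are positive in the annotation.

**Theorem 2 (Annotations without Past).** A solvable annotation problem with a Horn condition has a solution by future formulas. Hence, for nested problems with Horn conditions, existence of a solution by future formulas is decidable.

*Proof.* Let $\sigma$ be a solution. For each unknown $\iota$, consider the following set of traces over its scope:

$$K_\iota=\{w:\ \sigma(\iota)\text{ holds at position }|x|\text{ of }xw\text{ for all finite, possibly empty }x\}.$$

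By (F2), for a suitable $k$, membership depends only on the first letter of $w$ and the $\equiv_k$-class of the rest. By (F1), some future formula $\sigma'(\iota)$ over the same scope defines $K_\iota$. By construction, $\sigma'(\iota)\Rightarrow\sigma(\iota)$ is valid.

Let $\beta$ be the body of a clause, and suppose that $\sigma'(\beta)$ holds at the start of $w$. As a future formula, it holds at position $|x|$ of every $xw$. By monotonicity, so does $\sigma(\beta)$. The head of the clause therefore cannot be $\mathit{false}$. If the head is $\iota$, then $\sigma(\iota)$ holds at all these positions, so $\sigma'(\iota)$ holds at the start of $w$.

Thus $\sigma'$ makes every clause true at position 0 of every trace, which for future formulas is validity. □

Next we show that nesting cannot be dropped.

**Theorem 3 (Incomparable Scopes).** Fix parameters, unknowns and scopes, two of which are incomparable. Then solvability is undecidable, even for Horn conditions, and both with and without past operators in solutions.

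*Proof.* Say $x\in X_1\setminus X_2$ and $y\in X_2\setminus X_1$. We reduce from halting of a deterministic two-counter machine $M$ started with empty counters [Min67].

Build a system whose configurations are tuples $(q,n_1,n_2,n_3,n_4)\in\mathbb N^5$, where $q$ numbers the control location. It starts at the initial location of $M$ with all counters zero, and has the following moves.

- Execute one instruction of $M$ on $n_1,n_2$, and increment both $n_3$ and $n_4$.
- From any location of $M$, go to a new location *check*.
- At *check*, decrement $n_3$ and $n_4$ if both are positive, and go to a new location *error* if exactly one is zero.

No error configuration is reachable, because $n_3=n_4$ is invariant.

Encode a configuration by the trace $0^q1\,0^{n_1}1\,0^{n_2}1\,0^{n_3}1\,0^{n_4}1\,0^\omega$. Each move compares entries with constants and shifts each of the five 1s by a constant. By (F1), there are future formulas $\mathit{init}(x)$, $\mathit{err}(x)$ and $\mathit{step}(x,y)$ describing the initial configuration, the error configurations, and one move. Take the clauses

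$$
\begin{aligned}
\mathit{init}(x)&\Rightarrow\iota_1, &\qquad \iota_1\land\mathit{step}(x,y)&\Rightarrow\iota_2,\\
\iota_2\land\Box(x\Leftrightarrow y)&\Rightarrow\iota_1, &\qquad \iota_1\land\mathit{err}(x)&\Rightarrow\mathit{false}.
\end{aligned}
$$

If $M$ halts, finitely many configurations are reachable. Future formulas that list their encodings, on $x$ and on $y$ respectively, form a solution.

Conversely, take a solution $\sigma$ and set all parameters other than $x,y$ to false. Let $I$ be the set of $x$-traces on which $\sigma(\iota_1)$ holds at position 0. The formula $\sigma(\iota_1)$ does not mention $y$, and $\sigma(\iota_2)$ does not mention $x$. The clauses therefore imply that $I$ contains the initial configuration, is closed under moves, and contains no error configuration.

Let $I$ be definable with rank $k$, and put $m=2^k$. If $M$ does not halt, then $I$ contains some $(q,n_1,n_2,m,m)$ with $q$ a location of $M$. By (F2), it also contains $(q,n_1,n_2,m+1,m)$. An error configuration is reachable from there, a contradiction. □

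Theorems 1 and 3 together say that, for fixed scopes, the annotation problem is decidable exactly when the scopes are nested.

This has a direct reading in unification theory. For an equational theory $E$, a *unification problem with constant restrictions* is a finite set of equations over variables and free constants. It specifies, for each variable, which of these constants may occur in its image. The restrictions are *linear* if some linear order on variables and constants makes the permitted constants exactly the smaller ones.

Baader and Schulz [BS93] asked whether some theory has decidable unification with linear restrictions, but undecidable unification with arbitrary restrictions. Let $E_{\mathrm{LTL}}$ be the theory whose terms are formulas and whose equations are the valid equivalences. Its signature is finite.

**Corollary 2 (Linear and Arbitrary Restrictions).** $E_{\mathrm{LTL}}$-unification is decidable with linear constant restrictions and undecidable with arbitrary constant restrictions. Moreover, the positive first-order theory of $E_{\mathrm{LTL}}$ is decidable, and so is $E_{\mathrm{LTL}}$-unification with additional free function symbols.

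*Proof.* Read constants as parameters, variables as unknowns, and the equations as a conjunction of equivalences. Any further variables or constants in a unifier can be replaced by $\mathit{true}$. Restrictions are linear iff the scopes are nested, so Theorems 1 and 3 give the first statement.

For every nontrivial equational theory, decidability of unification with linear constant restrictions is equivalent to each of the other two decidability claims [BS96]. □

The second question in [BS93] concerns *complete sets*, that is, sets of solutions of which every solution is an instance modulo $E$. Can finite complete sets always exist under linear restrictions, but not under arbitrary ones? A theory of counters shows that they can.

Let $E_{\mathbb N}$ be the equational theory of $\mathbb N$ with zero, successor, truncated predecessor, and the four-argument operation "if $a=b$ then $a'$ else $b'$".

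**Proposition 1 (Complete Sets).** Every solvable $E_{\mathbb N}$-unification problem with linear constant restrictions has a complete set with one element. Some problem with arbitrary constant restrictions has no finite complete set.

*Proof.* The structure $(\mathbb N,0,\mathrm{succ})$ has quantifier elimination, and its definable subsets are finite or cofinite [End01, §3.1]. Terms denote definable functions, and every definable condition can be tested by a term.

Terms can also choose witnesses. Consider a quantifier-free condition $R(u_1,\dots,u_r,v)$ whose offsets are at most $D$. It does not distinguish between values of $v$ that have distance greater than $D$ from $0$ and from all $u_i$. One of the numbers $0,\dots,(r+1)(2D+1)$ is such a value. A term can therefore find a witness, whenever one exists, by trying these numbers and the values within distance $D$ of the $u_i$.

*Linear restrictions.* List the constants and variables in order as $y_1<\dots<y_l$. Let $W_i(y_1,\dots,y_i)$ be the conjunction of the equations with $y_{i+1},\dots,y_l$ quantified in this order, constants universally and variables existentially.

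Every solution $\tau$ makes $W_i(\tau y_1,\dots,\tau y_i)$ identically true. This follows by downward induction, because a constant $y_{i+1}$ does not occur in $\tau y_1,\dots,\tau y_i$. In particular, $W_0$ holds.

Define $\sigma$ to fix the constants. For a variable $y_i$, take a fresh variable $z_i$ and put

$$\sigma y_i=\text{ if }W_i(\sigma y_1,\dots,\sigma y_{i-1},z_i)\text{ then }z_i\text{ else }g_i(\sigma y_1,\dots,\sigma y_{i-1}),$$

where $g_i$ is a witness term for $W_i$. By upward induction, $\sigma$ makes every $W_i$ identically true and respects the restrictions. So it is a solution. For any solution $\tau$, substituting $\tau y_i$ for each $z_i$ turns $\sigma$ into $\tau$ modulo $E_{\mathbb N}$.

*Arbitrary restrictions.* Take constants $a,b$ and variables $u,v$. Forbid $b$ in the image of $u$, and $a$ in the image of $v$. Express the following condition as an equation:

$$(a=0\Rightarrow u=0)\ \land\ (u=0\land b=a+2\Rightarrow v=0)\ \land\ (v=0\land b=a\Rightarrow u=0).$$

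In every solution, the image of $u$ vanishes for even $a$, whatever the values of its other arguments. For each odd $m$, the indicator function of $\{1,3,\dots,m\}$, applied to $a$ and to $b$, gives a solution.

Suppose there were a finite complete set. Consider the values of $a$ for which some member makes $u$ nonzero, for some values of its other arguments. This set is definable. It contains no even number, and by completeness it contains every odd number. So it is neither finite nor cofinite, a contradiction. □

## 6 Related Work

The alternation of annotations and placeholders comes from Ernst's loop rule [Ern26]. That work generates verification conditions for given annotations, including over infinite data. The present paper decides whether such conditions can be met, over Boolean data.

Henckell [Hen88] proved that aperiodic pointlike sets are computable. This yields decidability of first-order separation [Alm99], which Place and Zeitoun [PZ16] extended to infinite words. Kurucz, Wolter and Zakharyaschev [KWZ25] use separation to decide interpolant existence in LTL. In our notation, that is the Horn problem

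$$\forall\bar x\,\exists\iota\,\forall\bar y.\ (\alpha\Rightarrow\iota)\land(\iota\land\lnot\gamma\Rightarrow\mathit{false}),$$

which has one unknown and no recursion. Theorem 2 allows recursive clauses and any number of nested scopes.

Several ingredients of our proof come from this line of work. The induction in Lemma 3(b) goes back to Wilke [Wil99], and its form here is closest to those of van Gool and Steinberg [vGS19] and of Colcombet, van Gool and Morvan [CGM22]. The universal $\sharp$ is a nested version of Henckell's operation. The existential $\sharp$ resembles the loop operator of Henckell, Rhodes and Steinberg [HRS12]. Iterated powersets for quantifier prefixes are familiar from the composition method [She75]. Our addition is a pair of powerset constructions that preserve the same laws and both admit matching guarantees and bounds. This allows them to be alternated arbitrarily often.

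Babenyshev and Rybakov [BR11] treat LTL unification without parameters. With parameters, van Gool [vG24] reports decidability for the fragment whose only temporal operator is "next". Lhote, Michielini and Skrzypczak [LMS24] decide uniformization in two-variable first-order logic. There the graph of a function must be definable, whereas here its output must be definable from its input.

The boundary in Theorem 3 is analogous to the one between hierarchical and forked information in distributed synthesis [PR90, FS05]. Those results concern causal strategies with arbitrary finite memory, whereas annotations may look ahead but cannot count modulo a number. Our reduction is a standard pumping argument against regular invariants, and [BFM23] contains related reductions for automatic relations.

Otop [Oto12] separated unification with constants from general unification, solving the neighboring RTA problem 66. The most general solution in Proposition 1 uses Löwenheim's construction, in the form known for discriminator varieties [Bur92].

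## 7 Conclusion

Existence of annotations in propositional LTL with past is decidable whenever their scopes are nested, as they are for nested loops with fresh placeholders. It is undecidable for every other fixed choice of scopes. For Horn conditions, the same classification holds for future-only LTL. For Boolean programs and fixed induction templates, a verifier can therefore in principle distinguish an annotation that has not been found from one that cannot be written.

Two questions remain. One is the exact complexity for a fixed number of alternations. The other is decidability for nested problems with future-only annotations and arbitrary conditions, where the intersection over all pasts in Theorem 2 no longer preserves solutions.

## References

- [Alm99] J. Almeida. Some algorithmic problems for pseudovarieties. *Publ. Math. Debrecen* 54, 1999.
- [BFM23] P. Barceló, D. Figueira, R. Morvan. Separating automatic relations. MFCS 2023.
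- [BR11] S. Babenyshev, V. Rybakov. Unification in linear temporal logic LTL. *Ann. Pure Appl. Logic* 162(12), 2011.
- [BS93] F. Baader, K. U. Schulz. Problem 67, RTA List of Open Problems, June 1993.
- [BS96] F. Baader, K. U. Schulz. Unification in the union of disjoint equational theories: combining decision procedures. *J. Symbolic Comput.* 21, 1996.
- [Büc62] J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1962.
- [Bur92] S. Burris. Discriminator varieties and symbolic computation. *J. Symbolic Comput.* 13, 1992.
- [CGM22] T. Colcombet, S. van Gool, R. Morvan. First-order separation over countable ordinals. FoSSaCS 2022. arXiv:2201.03089.
- [End01] H. B. Enderton. *A Mathematical Introduction to Logic*, 2nd ed. Academic Press, 2001.
- [Ern26] G. Ernst. Weakest precondition rules for programs with linear temporal specifications. arXiv, 2026.
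- [FS05] B. Finkbeiner, S. Schewe. Uniform distributed synthesis. LICS 2005.
- [GPSS80] D. Gabbay, A. Pnueli, S. Shelah, J. Stavi. On the temporal analysis of fairness. POPL 1980.
- [Hen88] K. Henckell. Pointlike sets: the finest aperiodic cover of a finite semigroup. *J. Pure Appl. Algebra* 55, 1988.
- [HRS12] K. Henckell, J. Rhodes, B. Steinberg. An effective lower bound for group complexity of finite semigroups and automata. *Trans. AMS* 364, 2012.
- [Kam68] H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA, 1968.
- [KWZ25] A. Kurucz, F. Wolter, M. Zakharyaschev. From interpolating formulas to separating languages and back again. arXiv:2508.12805, 2025.
- [LMS24] N. Lhote, V. Michielini, M. Skrzypczak. Uniformisation of regular relations in first-order logic with two variables. LICS 2024.
- [Min67] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
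- [Oto12] J. Otop. E-unification with constants vs. general E-unification. *J. Automated Reasoning* 48, 2012.
- [PP04] D. Perrin, J.-É. Pin. *Infinite Words*. Elsevier, 2004.
- [PR90] A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.
- [PZ16] T. Place, M. Zeitoun. Separating regular languages with first-order logic. *Log. Methods Comput. Sci.* 12(1), 2016.
- [Sch16] S. Schmitz. Complexity hierarchies beyond elementary. *ACM Trans. Comput. Theory* 8(1), 2016.
- [She75] S. Shelah. The monadic theory of order. *Ann. of Math.* 102, 1975.
- [Sto74] L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
- [vG24] S. van Gool. Unification for temporal logic via duality and automata. Abstract, TACL 2024.
- [vGS19] S. van Gool, B. Steinberg. Merge decompositions, two-sided Krohn–Rhodes, and aperiodic pointlikes. *Canad. Math. Bull.* 62, 2019.
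- [Wil99] T. Wilke. Classifying discrete temporal properties. STACS 1999.
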